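# Unlearning after Cross-Validation: Data Removal while Retuning Hyperparameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified unlearning lets a learner honor deletion requests from a small summary of its training data. Its guarantees treat the regularization parameter as fixed, although that parameter is usually chosen by cross-validation on the data being deleted. Suriyakumar and Wilson (2022) showed that this breaks the known approximate methods, which left open whether any small-memory method can succeed. We answer this question for leave-one-out cross-validation. Reproducing its exact choice requires $\Omega(n)$ bits, even for ridge regression and one deletion. A slightly randomized choice, however, can be unlearned for all sufficiently smooth, strongly convex losses. With $O(d^2)$ numbers per candidate, as for a Newton step, our mechanism removes $m$ of $n$ records and selects a candidate whose score is within $O((m/n)^3)$ of the best. For non-integer $\gamma>3$ and large $n/m$, we prove that tolerance $(m/n)^\gamma$ costs exactly $d^{\lfloor\gamma\rfloor}$ bits, up to a logarithmic factor. For nonsmooth penalties, tolerance $\eta$ requires memory polynomial in $1/(n\eta)$, even for the lasso in the plane.

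## 1 INTRODUCTION

Data protection law allows people to withdraw their records from the models trained on them. Retraining after each request is expensive and requires keeping every other record. Certified unlearning avoids both costs. For a smooth, strongly convex objective, one stores a Hessian, takes a Newton step when a request arrives, and adds enough noise to hide the remaining error (Guo et al., 2020; Sekhari et al., 2021).

In practice the objective itself depends on the data, because its hyperparameters are tuned. Deleting one record can change which candidate wins. Suriyakumar and Wilson (2022) proved that the existing approximate methods fail to unlearn after cross-validation, and proposed this as a direction for research. Their result concerns particular algorithms. To our knowledge, it has remained open whether another mechanism can succeed with a summary much smaller than the dataset.

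There are two obstacles. First, the leave-one-out score is entangled: each of its $n$ terms evaluates one record on a model fitted to all the others. A deletion changes every term, and the retained records are no longer available.

Second, the score must be known very precisely. Consider ridge estimation of a scalar mean, with sample mean $\bar z$, sample variance $V$ and $w=\lambda/(1+\lambda)$. The score is
$$w^2\bar z^2+\Big(1+\frac{1-w}{n-1}\Big)^2V.$$
For constant nonzero $\bar z$ and $V$, the best $\lambda$ improves on $\lambda=0$ by only $\Theta(n^{-2})$. The whole effect of tuning is then of the same order as the error of a Newton step.

Our starting point is an idea of Oesterling et al. (2024). They unlearn a fairness penalty that couples all records by *unrolling* it into a sum over tuples, in which the contribution of the deleted records can be isolated. Their penalty is an explicit quadratic, whereas the leave-one-out score is defined through $n$ optimization problems. We show that it too can be unrolled, to any order, into few products that each separate a retained record from the request.

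The contributions of this paper are as follows.

- We give a certified mechanism for models tuned by leave-one-out cross-validation. It reads no retained records, and the number of values it stores is independent of $n$ (Theorem 1).
- We show that its memory exponent is optimal, and that exact selection requires linear memory for every algorithm (Theorem 2, Corollaries 1 and 2).
- We show that nonsmooth penalties are fundamentally harder, with polynomial upper and lower bounds (Theorem 3).

## 2 RELATED WORK

**Unlearning.** Cao and Yang (2015) observed that learners depending only on sums can be unlearned by subtraction. Newton methods for a fixed objective reach parameter error $O(m^2/n^2)$ (Guo et al., 2020; Sekhari et al., 2021), also with nonsmooth penalties (Suriyakumar and Wilson, 2022). Recent work studies optimal risk (Regehr et al., 2026) and sequences of requests (Kuang and Xia, 2026) for a given loss. Memory lower bounds are known for realizability testing (Cherapanamjeri et al., 2025) and for forget-only unlearning (Radić et al., 2026). Our ridge and lasso lower bounds use models that are trivial to unlearn without tuning, so they isolate the cost of tuning.

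**Cross-validation.** Stone (1977) derived the first-order expansion of the leave-one-out score. Later work approximates each left-out model by a Newton step or a higher-order expansion (Giordano et al., 2019; Rad and Maleki, 2020; Wilson et al., 2020). Our recursion (1) is the higher-order infinitesimal jackknife of Giordano et al., and Lemma 1 is an error bound of their kind. Those methods evaluate the score by visiting every record. The new step is Lemma 2, which eliminates the retained records with the optimal number of stored sums.

**Intersections.** Private selection (McSherry and Talwar, 2007; Chaudhuri and Vinterbo, 2013; Papernot and Steinke, 2022) can hide a deletion without responding to it. Since a request moves the score by $O(m/n)$, this route gives tolerance of order $m/n$. Bhattacharjee et al. (2026) exactly unlearn a particular pipeline with a selection step, using a state that keeps per-example information. We know of no earlier small-memory mechanism or memory lower bound for leave-one-out tuning.

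## 3 PRELIMINARIES

Let $D$ be a multiset of $n$ records. A request is a submultiset $R$ with $|R|\le m$, where $m\ge1$, and $D'=D\setminus R$. The letters $c,C$ denote positive constants that may change between lines. Unless stated otherwise, they depend only on the order $p$ introduced below.

**Cross-validation.** Let $\Lambda$ be a finite set of candidates. Appendix A.4 treats an interval. Each $\lambda\in\Lambda$ specifies a training loss $f_\lambda(\theta;z)$ on $\mathbb R^d$, including its penalty. For a validation loss $\ell$, define
$$\theta_D(\lambda)=\arg\min_\theta\sum_{z\in D}f_\lambda(\theta;z),\qquad \mathrm{CV}_D(\lambda)=\frac1{|D|}\sum_{z\in D}\ell\big(\theta_{D\setminus z}(\lambda);z\big).$$

**Assumption 1 (order $p\ge1$).** Each $f_\lambda(\cdot;z)$ is $\mu$-strongly convex, with $0<\mu\le1$. There is a convex set $\Theta$ containing the unit ball around every $\theta_D(\lambda)$, for all datasets $D$. On $\Theta$, the derivatives of $f_\lambda$ of orders $1,\dots,p+1$ and of $\ell$ of orders $0,\dots,p$ are bounded by $1$ and are $1$-Lipschitz, in operator norm.

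Other constant bounds reduce to these by rescaling. The case $p=1$ is the usual Lipschitz-Hessian setting. Ridge regression and $\ell_2$-regularized logistic regression with bounded data satisfy the assumption for every $p$.

**Unlearning.** At training time a scheme stores a state $T(D)$. Its mechanism $M$ later receives only $T(D)$ and $R$, and releases a pair $(\hat\lambda,\hat\theta)$. Any stored model counts as part of the state.

**Definition 1 (Guo et al., 2020).** $M$ is *$(\epsilon,\delta)$-indistinguishable* from a learner $A$ if, for all $D$, $R$ and events $E$,
$$\Pr[M(T(D),R)\in E]\le e^\epsilon\Pr[A(D')\in E]+\delta,$$
and the same holds with the two probabilities exchanged.

A learner could meet this definition by ignoring cross-validation. The next definition excludes that.

**Definition 2.** A scheme is *$\eta$-faithful* if, for all $D$ and $R$, with probability at least $2/3$,
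$$\mathrm{CV}_{D'}(\hat\lambda)\le\min_{\lambda\in\Lambda}\mathrm{CV}_{D'}(\lambda)+\eta.$$
We call $\eta$ the *tolerance*.

## 4 UNLEARNING AFTER CROSS-VALIDATION

We first unroll the score, then describe the mechanism, and then state the guarantees. All proofs are in the Appendix.

### 4.1 An Unrolled Cross-Validation Score

Fix a candidate $\lambda$ and drop it from the notation. Let
$$\theta^*=\theta_D,\quad F=\frac1n\sum_{z\in D}f(\cdot;z),\quad H=\nabla^2F(\theta^*),\quad g_z=\frac1nf(\cdot;z),\quad g_R=\sum_{z\in R}g_z.$$
For $z\in D'$, the model $\theta_{D'\setminus z}$ minimizes $F-g_z-g_R$. For a function $g$ and $k\ge0$, define the vector
$$g^{(k)}[u_1,\dots,u_k]=\frac1{k!}H^{-1}\nabla^{k+1}g(\theta^*)[u_1,\dots,u_k,\cdot\,].$$
For $j=1,\dots,p$, the order-$j$ correction to the model is
$$v_j=\sum_{k\ge0}\ \sum_{j_1+\dots+j_k=j-1}(g_z+g_R)^{(k)}[v_{j_1},\dots,v_{j_k}]-\sum_{k\ge2}\ \sum_{j_1+\dots+j_k=j}F^{(k)}[v_{j_1},\dots,v_{j_k}].\tag{1}$$
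All indices $j_a$ are positive, so $v_1=H^{-1}\nabla(g_z+g_R)(\theta^*)$. The corresponding terms of the validation loss are $K_0(z,R)=\ell(\theta^*;z)$ and
$$K_j(z,R)=\sum_{k\ge1}\ \sum_{j_1+\dots+j_k=j}\frac1{k!}\nabla^k\ell(\theta^*;z)[v_{j_1},\dots,v_{j_k}].\tag{2}$$

These expressions interleave $z$ and $R$. Lemma 2 unrolls them into products of scalars:
$$K_j(z,R)=\sum_{\alpha=1}^{Cd^j}A_{j,\alpha}(z)\,B_{j,\alpha}(R).\tag{3}$$
For example, $K_2$ contains the term $\nabla\ell(\theta^*;z)^\top H^{-1}\nabla^2g_R\,H^{-1}\nabla g_z$. Its sum over $z$ can be recovered, for every request, from the single matrix $\sum_z\nabla\ell(\theta^*;z)(H^{-1}\nabla g_z)^\top$.

### 4.2 The Unlearning Algorithm

Put $\bar p=\max(p,2)$. For each candidate, the state holds $\theta^*$, $H^{-1}$, the tensors $\nabla^kF(\theta^*)$ for $2\le k\le\bar p$, and the sums
$$S_{j,\alpha}=\sum_{z\in D}A_{j,\alpha}(z),\qquad 0\le j\le p.$$

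**Efficient Score and Model Update.** Given $R$, compute
$$\widetilde{\mathrm{CV}}(\lambda)=\frac1{|D'|}\Bigg[\sum_{j=0}^{p}\sum_\alpha S_{j,\alpha}B_{j,\alpha}(R)-\sum_{j=0}^{p-1}\sum_\alpha\sum_{z\in R}A_{j,\alpha}(z)B_{j,\alpha}(R)\Bigg].\tag{4}$$
The second sum removes the deleted records' own validation terms. It stops at order $p-1$, which saves us from storing $\nabla^{p+1}F$. The updated model is $\tilde\theta(\lambda)=\theta^*+v_1+\dots+v_{\bar p-1}$, with $g_z=0$ in (1).

**Noisy Selection.** Fix $\tau,\sigma>0$. The learner $A(D)$ draws $\hat\lambda$ with probability proportional to $\exp(-\mathrm{CV}_D(\lambda)/\tau)$ and releases $\hat\theta=\theta_D(\hat\lambda)+\mathcal N(0,\sigma^2I)$. This is ordinary cross-validation with near-ties broken at random. The mechanism $M$ does the same with $\widetilde{\mathrm{CV}}$ and $\tilde\theta$.

**Runtime Complexity.** Besides differentiating the deleted losses, an update takes $|R|\,d^{O(p)}$ arithmetic operations per candidate. The request enters only through sums over its records. Up to $m$ deletions can therefore be accumulated one at a time, discarding each record once it is processed.

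### 4.3 Theoretical Guarantees

**Guarantee on Indistinguishability.**

**Theorem 1.** *Suppose Assumption 1 holds and $\xi:=2m/(\mu^2n)\le c$. For $\epsilon,\delta\in(0,1)$, set*
$$\eta_0=C\mu\xi^{p+1},\qquad r_0=C\mu\xi^{\bar p},\qquad\tau=\frac{4\eta_0}\epsilon,\qquad\sigma=\frac{2r_0}\epsilon\sqrt{2\ln(2/\delta)}.$$

1. *$M$ is $(\epsilon,\delta)$-indistinguishable from $A$.*
2. *For every $\beta\in(0,1)$, each of $M$ and $A(D')$ selects, with probability at least $1-\beta$, a candidate whose score is within $2\eta_0+\tau\ln(|\Lambda|/\beta)$ of $\min_\lambda\mathrm{CV}_{D'}(\lambda)$. Both satisfy $\mathbb E\|\hat\theta-\theta_{D'}(\hat\lambda)\|\le r_0+\sigma\sqrt d$.*
3. *The state has at most $C|\Lambda|d^{\bar p}\log(nd)$ bits.*

For $p=2$ we get $r_0=O(m^2/(\mu^3n^2))$ and $O(d^2)$ numbers per candidate. These match the Newton method without tuning. The tolerance is cubic in $m/n$, which for constant $m$ is fine enough to resolve the $n^{-2}$ effect in the Introduction.

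**Guarantee on Optimality.** The lower bounds apply to every scheme, including those that share randomness between training and deletion. They use faithfulness alone.

**Theorem 2.** *Let $d\ge p\ge3$ and $n\ge Cmd^p$. Consider ridge regression in dimension $d+1$:*
$$f_\lambda=(y-\langle x,\theta\rangle)^2+\lambda\|\theta\|^2,\qquad\|x\|\le1,\quad|y|\le1,\quad\Lambda=\{1,3\}.$$
*Suppose that either*

- *(a) $m=1$ and $\ell=(y-\langle x,\theta\rangle)^2$, or*
- *(b) $m$ is arbitrary and $\ell=w\exp(y-\langle x,\theta\rangle)$, where $w\in[-1,1]$ is part of the record.*

*If $\eta\le c\,(m/(nd))^p$, every $\eta$-faithful scheme stores at least $cd^p$ bits. In case (a), the same bound holds for any scheme that, with probability $2/3$, outputs a model within $c/\sqrt n$ of the exactly retuned and retrained model.*

**Corollary 1 (the memory exponent).** *Fix a non-integer $\gamma>3$ and let $p=\lfloor\gamma\rfloor<d$. Treat $\epsilon$, $|\Lambda|\ge2$ and a sufficiently small $\mu$ as constants. Suppose $n/m\ge C_\gamma d^{p/(\gamma-p)}$. In the worst case over losses satisfying Assumption 1, tolerance $(m/n)^\gamma$ requires $\Omega(d^p)$ bits, and a certified mechanism attains it with $O(d^p\log n)$ bits.*

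Indeed, $(m/n)^\gamma$ then lies above the tolerance of Theorem 1 and below the threshold of Theorem 2.

**Corollary 2 (exact selection needs linear memory).** *For each fixed $p\ge3$, consider ridge regression in dimension $\Theta(n^{1/p})$, tuned by exact leave-one-out cross-validation. Any mechanism for one deletion that is $(\epsilon,\delta)$-indistinguishable from this learner, with $\epsilon<\infty$ and $\delta\le1/3$, stores $\Omega(n)$ bits.*

Such a mechanism must reproduce the deterministic learner's output with probability $1-\delta$, so Theorem 2(a) applies with $d=\lfloor(n/C)^{1/p}\rfloor$. By contrast, untuned ridge regression depends on only $O(d^2)$ sums.

**Guarantee for Nonsmooth Penalties.** Suriyakumar and Wilson also allow $f_\lambda=h+\lambda\pi$ with $\lambda\ge0$ and an arbitrary convex penalty $\pi$.

**Theorem 3.**

*(a) Suppose $h$ and $\ell$ satisfy the convexity and derivative conditions of Assumption 1 with $p=1$. Let $m\le n/4$, and allow constants to depend on $\mu$. For every $\eta_0\ge Cm^2/n^2$, there is a scheme storing*
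$$O\Big(|\Lambda|\big(d^2+d\,(n\eta_0)^{-2}\log(2|\Lambda|/\delta)\big)\Big)$$
*numbers that satisfies parts 1 and 2 of Theorem 1, with $r_0=Cm^2/n^2$ and with $(\epsilon,2\delta)$ in part 1.*

*(b) Let $z\in[-1,1]^2$, $h=\ell=\|\theta-z\|^2$, $\pi=2\|\theta\|_1$, $\Lambda=\{1/2,1\}$ and $m=1$. For $n\ge C$ and $\eta\le c/n$, every $\eta$-faithful scheme stores at least $c\min\{n,(n\eta)^{-1/2}\}$ bits.*

In the plane, tolerance of order $n^{-2}$ thus costs $O(\log n)$ bits for ridge regression and $\Omega(\sqrt n)$ bits for the lasso.

## 5 CONCLUSION

Exact leave-one-out selection cannot be unlearned from a small summary. For smooth losses, randomizing near-ties removes this obstacle, and each further power of $m/n$ in the tolerance costs one power of $d$ in memory. No such trade-off is available for the lasso.

As with earlier Newton methods, our certificate concerns each released model and does not cover the internal state. We have not determined the exact exponent in Theorem 3, or the trade-off when $d$ is too large for Corollary 1.

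## A APPENDIX

### A.1 Proof of Theorem 1

The proof uses one lemma for accuracy and one for separation.

**Lemma 1.** *For all $z\in D$ and $1\le j\le p$, we have $\|v_j\|\le C\mu\xi^j$ and $|K_j(z,R)|\le C\mu\xi^j$. For $z\in D'$,*
$$\Big\|\theta_{D'\setminus z}-\theta^*-\sum_{j=1}^pv_j\Big\|\le C\mu\xi^{p+1},\qquad\Big|\ell(\theta_{D'\setminus z};z)-\sum_{j=0}^pK_j(z,R)\Big|\le C\mu\xi^{p+1}.$$
*The first inequality also holds for $\theta_{D'}$ when $g_z$ is replaced by $0$.*

*Proof.* Put $g=g_z+g_R$. Its derivatives and their Lipschitz constants are at most $(m+1)/n\le\mu^2\xi$. Since $\|H^{-1}\|\le1/\mu$, we have $\|g^{(k)}\|\le\mu\xi$ and $\|F^{(k)}\|\le1/\mu$.

We bound $v_j$ by induction. Each $g$-term of (1) has norm at most $C\mu\xi\cdot\mu^k\xi^{j-1}$. Each $F$-term has norm at most $C\mu^{k-1}\xi^j$, with $k\ge2$. Both are at most $C\mu\xi^j$. The bound on $K_j$ then follows from (2).

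Let $v=v_1+\dots+v_p$, so that $\|v\|\le C\mu\xi\le1$. Taylor's theorem and $\nabla F(\theta^*)=0$ give
$$\nabla(F-g)(\theta^*+v)=H\Big(v+\sum_{k=2}^pF^{(k)}[v,\dots,v]-\sum_{k=0}^{p-1}g^{(k)}[v,\dots,v]\Big)+e,$$
where $\|e\|\le\|v\|^{p+1}+\mu^2\xi\|v\|^p\le C\mu^2\xi^{p+1}$.

Expand the right side multilinearly. Assign order $j$ to $v_j$, order $j_1+\dots+j_k$ to an $F$-term, and order $1+j_1+\dots+j_k$ to a $g$-term. By (1), the terms of each order $j\le p$ cancel. Since $\|HF^{(k)}\|\le1$ for $k\ge2$ and $\|Hg^{(k)}\|\le\mu^2\xi$, each of the boundedly many remaining terms has norm at most $C\mu^2\xi^{p+1}$. Hence
$$\|\nabla(F-g)(\theta^*+v)\|\le C\mu^2\xi^{p+1}.$$

For $z\in D'$, or when $g_z=0$, the function $F-g$ is $(\mu/2)$-strongly convex. Dividing the gradient bound by $\mu/2$ gives the bound on the model.

Finally, $\ell$ is $1$-Lipschitz, so replacing $\theta_{D'\setminus z}$ by $\theta^*+v$ changes it by at most $C\mu\xi^{p+1}$. Expand $\ell(\theta^*+v;z)$ to degree $p$. The terms of order at most $p$ sum to $\sum_{j\le p}K_j$. The other terms and the remainder total at most $C\mu\xi^{p+1}$. $\square$

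Say that an expression has *type $(z,k)$* if it is a polynomial in the entries of $H^{-1}$, of $\nabla^iF(\theta^*)$ for $2\le i\le k$, and of the derivatives of $g_z$ and $\ell(\cdot;z)$ at $\theta^*$ up to order $p$. Define *type $(R,k)$* in the same way, using the derivatives of $g_R$ in place of those of $g_z$ and $\ell$. The mechanism can evaluate any expression of type $(R,p)$, and any expression of type $(z,p)$ with $z\in R$.

**Lemma 2 (unrolling).** *For $0\le j\le p$, identity (3) holds with $A_{j,\alpha}$ of type $(z,j+1)$ and $B_{j,\alpha}$ of type $(R,j)$.*

*Proof.* The case $j=0$ is immediate. We show by induction that each $v_j$ has two representations, each with at most $Cd^j$ summands:

- **(I)** a sum of products of a vector of type $(z,j+1)$ and a scalar of type $(R,j)$;
- **(II)** a sum of products of a scalar of type $(z,j)$ and a vector of type $(R,j+1)$.

Recursion (1) is symmetric in $g_z$ and $g_R$. It therefore suffices to derive (I) at order $j$ from (I) and (II) at lower orders. There are three kinds of terms.

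*Terms with $F^{(k)}$.* Substitute (I) for every argument. This gives at most $Cd^{j_1+\dots+j_k}=Cd^j$ products. Pull out the scalars, whose product has type $(R,j)$. Since $k\le j$, applying $F^{(k)}$ to the vectors gives type $(z,j+1)$.

*Terms with $g_z^{(k)}$.* The same substitution gives at most $Cd^{j-1}$ products of the required form.

*Terms with $g_R^{(k)}$.* Substitute (II) instead. Every $j_a$ is at most $j-1$, so we obtain at most $Cd^{j-1}$ products $Ab$, with $A$ a scalar of type $(z,j)$ and $b$ a vector of type $(R,j)$. Write $Ab=\sum_{i=1}^d(Ae_i)\,b_i$. This has form (I) and multiplies the count by $d$.

The last two cases with $k=0$ also start the induction at $j=1$. Substituting (I) into (2), and applying $\nabla^k\ell(\theta^*;z)$ to the vectors, proves (3). $\square$

#### A.1.1 Completing the proof

*Computability.* By Lemma 2, the mechanism can evaluate (4). It can also evaluate $\tilde\theta$, which uses derivatives of $F$ only up to order $\bar p$. The state has $Cd^{\bar p}$ numbers per candidate.

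*Accuracy.* By (3), the bracket in (4) equals
$$\sum_{z\in D'}\sum_{j=0}^pK_j(z,R)+\sum_{z\in R}K_p(z,R).$$
Apply Lemma 1 and $m/|D'|\le\xi$ to the score, and Lemma 1 at order $\bar p-1$ to the model. For every $\lambda$, this gives
$$|\widetilde{\mathrm{CV}}(\lambda)-\mathrm{CV}_{D'}(\lambda)|\le\eta_0,\qquad\|\tilde\theta(\lambda)-\theta_{D'}(\lambda)\|\le r_0.\tag{5}$$

*Precision.* The estimates are polynomials of bounded degree, with $\mathrm{poly}(n,d)$ terms, in numbers of magnitude $\mathrm{poly}(n,d)$. Here we use $\mu^{-2}\le n$. The derivatives of the deleted losses are Lipschitz in $\theta^*$, and $\Theta$ has diameter at most $2/\mu$. Rounding each stored number to $C\log(nd)$ bits therefore preserves (5), after enlarging its constants. This proves part 3.

*Indistinguishability.* Let $P$ and $\tilde P$ be the laws of $\hat\lambda$ under $A(D')$ and $M$. By (5), their ratio lies between $e^{-2\eta_0/\tau}=e^{-\epsilon/2}$ and $e^{\epsilon/2}$.

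We use the following fact (Dwork and Roth, 2014, Theorem A.1). For $\epsilon'\in(0,1)$, two Gaussians with covariance $\sigma^2I$ and means at distance at most $r$ are $(\epsilon',\delta)$-indistinguishable if $\sigma>(r/\epsilon')\sqrt{2\ln(1.25/\delta)}$. By (5), this applies with $\epsilon'=\epsilon/2$ to the conditional laws $G_\lambda,\tilde G_\lambda$ of $\hat\theta$. For an event with sections $E_\lambda$,
$$\sum_\lambda\tilde P(\lambda)\tilde G_\lambda(E_\lambda)\le e^{\epsilon/2}\sum_\lambda\tilde P(\lambda)G_\lambda(E_\lambda)+\delta\le e^\epsilon\sum_\lambda P(\lambda)G_\lambda(E_\lambda)+\delta.$$
The reverse inequality is symmetric. This proves part 1.

*Faithfulness.* A candidate whose score exceeds the minimum by $\tau\ln(|\Lambda|/\beta)$ is drawn with probability at most $\beta/|\Lambda|$. A union bound and (5) prove part 2. $\square$

### A.2 Proof of Theorem 2

Both lower bounds reduce from the index problem (Kremer et al., 1999).

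**Lemma 3.** *Let $D_s$, for $s\in\{\pm1\}^J$, be datasets that all contain the requests $R_1,\dots,R_J$. Suppose that for all $s$ and $j$, the bit $s_j$ can be decoded from $M(T(D_s),R_j)$ with probability at least $2/3$. Then the state has at least $0.08J$ bits.*

*Proof.* Draw $s$ uniformly and condition on any shared randomness. The bits are independent, so the state length is at least $I(s;T)\ge\sum_jI(s_j;T)$. By Fano's inequality, each term is at least $1-H_2(1/3)>0.08$, where $H_2$ is the binary entropy. $\square$

The datasets have two blocks with orthogonal features. A hidden block encodes $s$. A balancing block brings the two candidates to a tie, which one bit of $s$ then breaks.

*The hidden block.* Index the bits by the $J=\binom dp\ge(d/p)^p$ sets $I\subseteq[d]$ of size $p$. For each $I$, take all $2^p$ vectors $\omega/\sqrt p$ supported on $I$, where $\omega\in\{\pm1\}^I$. Add a second copy of the $2^{p-1}$ vectors with $\chi(\omega):=\prod_i\omega_i=s_I$. Give every record $y=w=1$.

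Repeat this collection $Q$ times, with $Q$ as large as possible subject to the total size $N$ being at most $n/2$. Then $N\ge n/4$, $Q\ge m$ and $Q\ge cn/d^p$. Since $p\ge3$, any two signs are independent and uniform within a parity class. Hence, for every $s$,
$$\sum x=0,\qquad\sum xx^\top=(N/d)\,I_d.$$
The request $R_I$ consists of $m$ copies of the record with features $u=\mathbf 1_I/\sqrt p$. It lies in every $D_s$.

*The leave-one-out residuals.* Each leave-one-out fit on $D'$ uses $n'=n-m-1$ records, so its total penalty is $\lambda n'\|\theta\|^2$. The two blocks decouple. Put
$$\kappa=\frac Nd+\lambda n',\qquad a=\frac m{\kappa-m},\qquad b=\frac a{\kappa-1},\qquad\nu=\frac\kappa{\kappa-1}.$$
On the hidden block of $D'$, the Gram matrix with this penalty is $\kappa I_d-muu^\top$, and the fitted vector is $-au$. A record with $t=\langle x,u\rangle$ has residual $1+at$ and leverage $(1+at^2)/\kappa$. By the Sherman–Morrison formula, its leave-one-out residual is
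$$\rho_\lambda(t)=\frac{1+at}{1-(1+at^2)/\kappa}=\nu\,\frac{1+at}{1-bt^2}.$$
Its validation loss $\Phi_\lambda(t)$ is $\rho_\lambda(t)^2$ in case (a) and $e^{\rho_\lambda(t)}$ in case (b).

In both cases, $\Phi_\lambda$ is a power series in $\nu,a,b,t$ with nonnegative coefficients, convergent for $|t|\le1$. The numbers $\nu,a,b$ all decrease with $\lambda$. Therefore
$$\Phi_1(t)-\Phi_3(t)=\sum_{k\ge0}\phi_kt^k\quad\text{with every }\phi_k\ge0.$$

In case (a) we have $b=a^2$, so $\rho_\lambda=\nu/(1-at)$ and $\Phi_\lambda$ contains the monomial $(p+1)\nu^2(at)^p$. In case (b) it contains $(\nu at)^p/p!$. Since $m/n$ is small and $d\ge3$, the values of $a$ at $\lambda=1$ and $\lambda=3$ satisfy $a_1\ge m/(2n)$ and $a_3\le a_1/2$. Thus $\phi_p\ge c(m/n)^p$.

*Only one bit matters.* The extra parity class on a set $I'$ contributes
$$Q\sum_{\omega\in\{\pm1\}^{I'}}\frac{1+s_{I'}\chi(\omega)}2\,(\Phi_1-\Phi_3)\Big(\frac1p\sum_{i\in I\cap I'}\omega_i\Big)$$
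to $|D'|\big(\mathrm{CV}_{D'}(1)-\mathrm{CV}_{D'}(3)\big)$.

If $I'\ne I$, summing over a sign in $I'\setminus I$ cancels the term containing $s_{I'}$. If $I'=I$, write $\bar\omega$ for the mean of the signs. The coefficient of $s_I$ is
$$\Gamma=Q\,2^{p-1}\sum_k\phi_k\,\mathbb E\big[\chi(\omega)\bar\omega^k\big].$$
Every monomial in independent uniform signs has expectation $0$ or $1$. So each expectation here is nonnegative, and the one with $k=p$ equals $p!/p^p$. It follows that $\Gamma\ge cn\,(m/(nd))^p$.

The hidden block therefore contributes $W+s_I\Gamma$. The number $W$ does not depend on $s$, and by permutation symmetry it does not depend on $I$.

*The balancing block.* Add $n_0=n-N\in[n/2,3n/4]$ identical records with features $e_{d+1}$, label $y$ and weight $w$. Each has leave-one-out residual $yq_\lambda$, where
$$q_\lambda=\frac{\lambda n'}{n_0-1+\lambda n'},\qquad q_1\ge c,\qquad q_3-q_1\ge c.$$
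We choose $y$ and $w$ so that this block contributes $-W$.

In case (a), $\rho_\lambda(t)=1+(1+t)/(\kappa-1-t)$. So $0\le\Phi_1-\Phi_3\le C/n$ on $[-1,1]$, and $\Phi_1-\Phi_3\ge\phi_0\ge c/n$ for $t\ge0$. Now $W$ is the hidden block's contribution averaged over $s$, and on average at least $N/2-1$ retained records have $t\ge0$. Hence $c\le W\le C$. Take $y>0$ with
$$y^2=\frac{W}{n_0(q_3^2-q_1^2)}=\Theta(1/n).$$

In case (b), $|\rho_\lambda-1|\le Cm/n$, so $|W|\le Cm$. Take $y=1$ and $w=W/\big(n_0(e^{q_3}-e^{q_1})\big)$, which lies in $[-1,1]$ because $m/n$ is small.

*Decoding.* In both cases,
$$\mathrm{CV}_{D'}(1)-\mathrm{CV}_{D'}(3)=s_I\,\Gamma/|D'|.$$
If $\eta<\Gamma/n$, the only acceptable candidate reveals $s_I$, and Lemma 3 applies.

In case (a), the last coordinate of $\theta_{D'}(\lambda)$ is $yn_0/(n_0+\lambda(n-1))$. Its two values do not depend on $s$ and differ by $\Theta(n^{-1/2})$. A model within $c/\sqrt n$ of the retuned one therefore also reveals $s_I$. $\square$

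### A.3 Proof of Theorem 3

#### A.3.1 The upper bound

We use the following fact. Suppose $U$ is $\mu$-strongly convex with minimizer $x$, and $x'$ minimizes $U+e$ for a differentiable $e$. Then $-\nabla e(x')\in\partial U(x')$, so
$$\|x-x'\|\le\|\nabla e(x')\|/\mu.\tag{6}$$

Fix $\lambda$ and let $\theta^*=\theta_D(\lambda)$. For $E\subseteq D$, let $h_E$ be the average of $h$ over $E$, and put $G_E=\nabla h_E(\theta^*)$ and $H=\nabla^2h_D(\theta^*)$. Following the proximal step of Suriyakumar and Wilson (2022), define
$$P(G)=\arg\min_v\Big\{\langle G,v\rangle+\tfrac12v^\top Hv+\lambda\pi(\theta^*+v)\Big\}.$$
By (6), $P$ is $(1/\mu)$-Lipschitz.

Suppose $|D\setminus E|\le m+1$. The gradients and Hessians of $h_E$ and $h_D$ differ by at most $Cm/n$ on $\Theta$, so (6) gives $\|\theta_E-\theta^*\|\le Cm/n$. A second application, with $U$ the objective defining $P(G_E)$, gives
$$\|\theta_E-\theta^*-P(G_E)\|\le\frac1\mu\big\|\nabla h_E(\theta_E)-G_E-H(\theta_E-\theta^*)\big\|\le\frac{Cm^2}{n^2}.$$
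We may thus take $\tilde\theta=\theta^*+P(G_{D'})$.

For every $z\in D$, define
$$\Delta(z)=\Big\langle\nabla\ell(\theta^*;z),\ P\Big(G_{D'}+\frac{G_{D'}-\nabla h(\theta^*;z)}{|D'|-1}\Big)-P(G_{D'})\Big\rangle.$$
Then $|\Delta(z)|\le C/n$. For $z\in D'$, the first argument of $P$ is $G_{D'\setminus z}$. Linearizing $\ell$ gives
$$\mathrm{CV}_{D'}=\frac1{|D'|}\sum_{z\in D'}\big[\ell(\theta^*;z)+\langle\nabla\ell(\theta^*;z),P(G_{D'})\rangle\big]+\frac1n\sum_{z\in D}\Delta(z)+O\Big(\frac{m^2}{n^2}\Big),$$
where averaging $\Delta$ over $D$ instead of $D'$ costs $O(m/n^2)$.

Store $\theta^*$, $H$, and the sums over $D$ of $\ell$, $\nabla\ell$ and $\nabla h$ at $\theta^*$. Together with $R$, these determine the first average. Also store the two gradients of $\lceil C(n\eta_0)^{-2}\log(2|\Lambda|/\delta)\rceil$ records drawn independently and uniformly from $D$.

For a fixed $R$, Hoeffding's inequality shows that with probability $1-\delta$ this sample estimates the second average within $\eta_0/2$ for all candidates. On that event (5) holds, and the argument of A.1.1 applies. The complementary event adds $\delta$ to the indistinguishability bound. For part 2, a failed sample could only affect the selection, so there $M$ succeeds with probability at least $1-\beta-\delta$. That is the sense in which part 2 carries over. $\square$

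#### A.3.2 The lower bound

Here $\theta_D(\lambda)$ is the sample mean, soft-thresholded at $\lambda$ in each coordinate. The candidate $\lambda=1$ always predicts $0$.

We will arrange that both coordinates sum to $(n-2)/2$ over $D$. After deleting $u$ and leaving out $z$, the candidate $\lambda=1/2$ then predicts $(-u_k-z_k)_+/(n-2)$ in coordinate $k$. Hence
$$(n-1)(n-2)\big(\mathrm{CV}_{D'}(\tfrac12)-\mathrm{CV}_{D'}(1)\big)=\sum_{z\in D'}\sum_{k=1}^2\psi(z_k,-u_k),\tag{7}$$
where
$$\psi(x,t)=-2x(t-x)_++\frac{(t-x)_+^2}{n-2}.$$

*The records.* For $1\le J\le cn$, put
$$n_1=\lfloor n/10\rfloor,\quad Q=\Big\lfloor\frac{n_1}{1024J}\Big\rfloor\ge1,\quad\zeta=\frac1{56J},\quad o_j=\frac18+7(j-1)\zeta,\quad t_j=o_j+\zeta.$$
The dataset has four kinds of records.

- **Hidden records.** For each $j$, take $Q$ copies of $(o_j+k\zeta,\,0)$ for each $k\in\{0,4,5\}$ if $s_j=1$, and for each $k\in\{1,2,6\}$ otherwise. These triples form a classical Prouhet–Tarry–Escott pair: they have equal sums and equal sums of squares.
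- **Requests.** For each $j$, take one record $u^j=(-t_j,b_j)$, with $b_j\in[0,1]$ chosen below.
- **Balancing records.** Take $n_1$ copies of $(1/16,-1)$.
- **Filler.** The remaining records are identical, with the value that makes both coordinate sums equal $(n-2)/2$.

The first three kinds number at most $n/9$. Both filler coordinates therefore lie in $[1/4,1]$, whatever the $b_j$ are. Since $t_j\le1/4$ and $-b_j\le0$, the filler contributes nothing to (7).

*The first coordinate.* Delete $u^j$. Hidden groups above $j$ lie above $t_j$ and contribute zero. Groups below $j$ lie where $\psi(\cdot,t_j)$ is a quadratic polynomial, so their contribution does not depend on their bits. Group $j$ contributes $0$ if $s_j=-1$, and $Q\psi(o_j,t_j)\le-Q\zeta/8$ if $s_j=1$.

The first coordinate thus contributes $X_j-s_j\Gamma_j$ to (7). Here $\Gamma_j\ge Q\zeta/16$, and $X_j$ depends neither on $s$ nor on $b_1,\dots,b_J$.

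The balancing records contribute between $-n_1/32$ and $-n_1/256$ to $X_j$. The hidden and request records number at most $4QJ\le n_1/256$, and each has $|\psi|\le1$. So $X_j\in[-n_1,0]$.

*The second coordinate.* Only the balancing records can lie below $-b_j$. They contribute $n_1\psi(-1,-b_j)$, which takes every value in $[0,2n_1]$ as $b_j$ ranges over $[0,1]$. Choose $b_j$ so that it equals $-X_j$. This choice does not depend on $s$.

*Decoding.* Now (7) equals $-s_j\Gamma_j$. The two scores differ by at least $c/(nJ^2)$, and the sign of the difference determines $s_j$. Lemma 3, with $J$ a sufficiently small constant multiple of $\min\{n,(n\eta)^{-1/2}\}$, completes the proof. $\square$

### A.4 Extension to an interval of candidates

Let $\Lambda=[0,1]$ and suppose Assumption 1 holds. Suppose also that $\lambda\mapsto\theta_{D'}(\lambda)$ and $\lambda\mapsto\mathrm{CV}_{D'}(\lambda)$ have derivatives up to order $r\ge1$ bounded uniformly in $D'$.

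Store the state for $G$ equally spaced candidates, and interpolate the estimates by piecewise polynomials of degree $r-1$. Lagrange interpolation multiplies the errors in (5) by a constant depending on $r$ and adds $O(G^{-r})$. So $G=O(\eta_0^{-1/r})$ preserves (5), up to constants, on the whole interval.

Run the noisy selection on a grid of mesh $\eta_0$. Its best score is within $O(\eta_0)$ of the best score on $[0,1]$. Theorem 1 then holds with $O(\eta_0^{-1/r})$ in place of $|\Lambda|$ in the memory bound, and $O(1/\eta_0)$ in place of $|\Lambda|$ inside the logarithm of part 2.
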